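# Decodable Variable-Length Intrinsic Randomness: The Minimum Average Variational Distance for Nonlattice Sources and the Effect of One Shared Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small the average variational distance of Yoshizawa, Saito, and Matsushima can be when the source must be recoverable from the generated random number. We determine the exact trade-off between this distance and the decoding error probability for a class of finite-alphabet sources. The class contains all nonlattice memoryless sources and all nonlattice irreducible aperiodic Markov sources, and on it the trade-off depends only on the output alphabet size. For binary outputs, the minimum limiting distance under vanishing error is $0.0860\ldots$, and the minimum limiting error under vanishing distance is $0.2402\ldots$. For the same sources and binary outputs, one random bit shared by the encoder and the decoder gives zero error and vanishing distance. In contrast, for a coin with transcendental bias, no uniform shared seed of fixed size makes both quantities vanish.

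## I. Introduction

Random number generation has two directions:

- (i) resolvability, which turns a uniform random number into a source (e.g. [3], [4]),
- (ii) intrinsic randomness, which turns a source into a uniform random number (e.g. [1]–[3]).

In each direction, the uniform random number has either

- (A) a fixed length, or
- (B) a variable length.

For (ii) & (B), Yoshizawa, Saito, and Matsushima [1] introduced the *average variational distance* in order to obtain a problem dual to that of Yagi and Han [4]. A stronger duality would be that the mappings for (i) and (ii) are inverse to each other. This requires a random number generator whose input can be decoded from its output. Equivalently, it requires a source code whose output is uniform.

The belief that good source codes have this property is called the *folklore* of source coding. Versions of it hold under the normalized divergence [5]–[7]. Under the variational distance, case (A) is understood for nonuniform memoryless sources. Hayashi [8] showed that the distance and the error probability asymptotically sum to at least one. Chou *et al.* [9] showed that a shared seed removes this obstruction, and that the seed needs $\Omega(\sqrt n)$ bits at blocklength $n$.

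This paper treats case (B). To our knowledge, its trade-off has not been determined before. We prove three results.

1. For *Zipf sources*, which include the nonlattice memoryless sources and the nonlattice irreducible aperiodic Markov sources, we find the exact trade-off. The converse holds for all mappings, whatever their mean length.
2. For Zipf sources and binary outputs, one shared bit gives zero error and vanishing distance. The bit only decides whether the codeword is complemented.
3. For nonuniform lattice memoryless sources, the distance and the error cannot both vanish without a seed. If the lattice ratio is transcendental, they cannot both vanish with any uniform seed of fixed size.

Secs. II and III review earlier results. Sec. IV formulates the problem and states the theorems, and Sec. V proves them. Sec. VI returns to the duality. Sec. VII gives upper bounds for arbitrary sources, and Sec. VIII concludes.

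## II. Variable-Length Intrinsic Randomness: Review

Let $\mathcal X$ be finite and let $\mathbf X=\{X^n\}_{n\ge1}$ be a general source [3]. Let $\mathcal U=\{0,\dots,K-1\}$ with $K\ge2$. The set $\mathcal U^*$ of finite strings includes the null string $\Lambda$, and $l(u)$ is the length of $u$. Entropies and $\log$ are to base $K$. We write $x^+=\max\{x,0\}$, and $d$ is half the $\ell^1$ distance.

A *variable-length uniform random number* gives probability $w_mK^{-m}$ to every string of length $m$, where $(w_m)_{m\ge0}$ is a probability vector.

**Definition 1 ([1]).** Let $W$ be the output distribution of a mapping $\varphi_n$ into $\mathcal U^*$, and let $w_m=W(\mathcal U^m)$. The *average variational distance* is
$$
\bar d(\varphi_n)=\frac12\sum_{m\ge0}\sum_{u\in\mathcal U^m}\Bigl|W(u)-\frac{w_m}{K^m}\Bigr|
=\sum_{m\ge0}\sum_{u\in\mathcal U^m}\Bigl(W(u)-\frac{w_m}{K^m}\Bigr)^+ .
$$

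The earlier criterion of [2] takes the supremum over lengths of the conditional distance from uniformity, instead of its average.

**Theorem 1 ([2], [3]).** Among mappings for which this supremum tends to zero, the supremum of $\liminf_n\frac1n\mathbb E[l(\varphi_n(X^n))]$ is $\liminf_n\frac1nH(X^n)$.

**Remark 1.** The study [1] maximizes the same rate subject to $\limsup_n\bar d(\varphi_n)\le\epsilon$. That optimum is infinite whenever the smallest positive probability $\pi$ of $X^n$ tends to zero. Indeed, map a sequence of probability $\pi$ to a string of length $\lceil n^2/\pi\rceil$, and all other sequences to $\Lambda$. We therefore take $\bar d$ itself as the objective and report the mean length separately.

## III. Decodable Fixed-Length Intrinsic Randomness: Review

For a code from $\mathcal X^n$ to $\{1,\dots,M_n\}$, let $\delta_n$ be the decoding error probability and $\epsilon_n$ the variational distance of the output from uniformity.

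**Theorem 2 ([8], [9]).** Let the source be memoryless and not uniform on its support.

- (a) Every sequence of codes satisfies $\liminf_n(\epsilon_n+\delta_n)\ge1$, and this is tight.
- (b) Suppose that the encoder and the decoder share $k_n$ uniform bits. Then $\epsilon_n+\delta_n\to0$ is attainable at the entropy rate if $k_n/\sqrt n\to\infty$, and it requires $k_n=\Omega(\sqrt n)$.

## IV. Decodable Variable-Length Intrinsic Randomness

### A. Problem Formulation

The error probability of $\varphi_n:\mathcal X^n\to\mathcal U^*$ is
$$
P_{\rm e}(\varphi_n)=\min_{\psi_n:\,\mathcal U^*\to\mathcal X^n}\mathbb P[\psi_n(\varphi_n(X^n))\ne X^n].
$$

**Definition 2.** For $\delta\in[0,1)$,
$$
\epsilon^*(\delta|\mathbf X)=\inf\Bigl\{\limsup_{n\to\infty}\bar d(\varphi_n)\ \Bigm|\ \limsup_{n\to\infty}P_{\rm e}(\varphi_n)\le\delta\Bigr\}.
$$

A mapping with a *seed of size $S$* has the form $\varphi_n(X^n,B)$, where $B$ is uniform on $S$ values and independent of $X^n$. As in [9], the decoder knows $B$, and $\bar d$ is computed from the distribution of the output alone.

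Rank the sequences of $\mathcal X^n$ in order of nonincreasing probability. For real $r>0$, let $p_n(r)$ be the probability of the sequence of rank $\lceil r\rceil$. Ranks above $|\mathcal X|^n$ are dummies of probability zero. Then $p_n$ is a nonincreasing probability density on $(0,\infty)$, so
$$
p_n(r)\le\frac1r,\qquad \sum_{j\in\mathbb Z}K^jp_n(K^j)\le\frac K{K-1}\le2. \tag{1}
$$

The *optimal one-to-one code* $\varphi_n^*$ (see [10], [11]) sends rank $i$ to the $i$-th string, where strings are ordered by length and then lexicographically. Its length is $l^*=\lfloor\log((K-1)i)\rfloor$. By (1), $\mathbb E[l^*]\le H(X^n)+1$. Also $H(X^n)\le\mathbb E[l^*]+H(l^*)$, and $l^*$ takes $O(n)$ values. Hence $\mathbb E[l^*]=H(X^n)+O(\log n)$.

**Definition 3.** A general source is a *Zipf source* if, for every $c>0$,
$$
\lim_{n\to\infty}\int_0^\infty|c\,p_n(cr)-p_n(r)|\,dr=0 .
$$

Thus, near a typical rank, probability is inversely proportional to rank.

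For a time-homogeneous Markov source, the *weight* of a path is the product of its transition probabilities. Consider pairs of paths of positive weight with the same length, the same first state, and the same last state. Let $\mathcal G$ be the additive group generated by the natural logarithms of their weight ratios. The source is *nonlattice* if $\mathcal G$ is dense in $\mathbb R$. It is *lattice with ratio* $\lambda>1$ if $\mathcal G=(\ln\lambda)\mathbb Z$.

For a memoryless source, which we take to have full support, $\mathcal G$ is generated by the numbers $\ln(P_X(a)/P_X(b))$. For example, $(\frac12,\frac13,\frac16)$ is nonlattice, as is almost every distribution on three or more letters. A coin with bias $p\in(\frac12,1)$ is lattice with ratio $p/(1-p)$.

**Lemma 1.** Every nonlattice irreducible aperiodic Markov source is a Zipf source. In particular, so is every nonlattice memoryless source.

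*Proof:* See Appendix A. ∎

### B. Main Results

Define
$$
F_K(\delta)=\max_{0\le\theta\le1}\bigl\{\log(1-\theta+\theta K^{1-\delta})-\theta\bigr\},\qquad \delta_K=1-\log(1+\ln K).
$$
Differentiation shows that $F_K(\delta)=0$ for $\delta\ge\delta_K$. For $\delta\le\delta_K$, it gives
$$
F_K(\delta)=\frac{v-1-\ln v}{\ln K},\qquad v=\frac{\ln K}{K^{1-\delta}-1}, \tag{2}
$$
which is positive for $\delta<\delta_K$.

**Theorem 3.** For every Zipf source,
$$
\epsilon^*(\delta|\mathbf X)=F_K(\delta)\qquad(\delta\in[0,1)).
$$
The infimum is attained by mappings of mean length $H(X^n)+O(\log n)$. For $\delta=0$, it is attained by $\varphi_n^*$.

*Proof:* See Secs. V-A and V-B. ∎

**Remark 2.** For binary outputs,
$$
F_2(0)=1-\frac{1+\ln\ln2}{\ln2}=0.0860\ldots,\qquad\delta_2=0.2402\ldots.
$$
The first number is the distance between Benford's density $1/(s\ln2)$ and the uniform density on $[1,2]$. It also occurs in Gallager's bound on the redundancy of Huffman codes [12]. As $K\to\infty$, $F_K(\delta)$ tends to $1-\delta$, the line in Theorem 2(a).

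**Theorem 4.** Let $K=2$. There is a bijection $\sigma:\{1,2,\dots\}\to\{0,1\}^*$, independent of the source and of $n$, with the following property. Let $B$ be a fair bit. Let $\varphi_n$ send rank $i$ to $\sigma(i)$ if $B=0$, and to the bitwise complement of $\sigma(i)$ if $B=1$. Then, for every Zipf source,
$$
P_{\rm e}(\varphi_n)=0,\qquad\lim_{n\to\infty}\bar d(\varphi_n)=0 .
$$
Each output length exceeds that of $\varphi_n^*$ by at most an absolute constant.

*Proof:* See Sec. V-C. ∎

The assumption on the source in Theorem 4 cannot be dropped.

**Theorem 5.** Consider a lattice memoryless source with ratio $\lambda>1$, and fix $K\ge2$ and $S\ge1$. Suppose that $S<\lambda$ or that $\lambda$ is transcendental. Then
$$
\liminf_{n\to\infty}\ \inf_{\varphi_n}\ \bigl(\bar d(\varphi_n)+P_{\rm e}(\varphi_n)\bigr)>0,
$$
where the infimum is over mappings with a seed of size $S$.

*Proof:* See Sec. V-D. ∎

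The hypothesis always holds for $S=1$. Together with Theorem 3, this shows that without a seed, $\bar d$ and $P_{\rm e}$ cannot both vanish for any nonuniform memoryless source.

## V. Proofs of Main Results

We write $p=p_n$, and unspecified limits are as $n\to\infty$. For $m\in\mathbb Z$, put
$$
g_m(s)=K^mp(sK^m),\qquad a_m=\frac1{\ln K}\int_{K^m}^{K^{m+1}}p(r)\,dr,
$$
$$
E_m(\alpha,\beta)=\int_\alpha^\beta\Bigl|g_m(s)-\frac{a_m}s\Bigr|\,ds .
$$
Each $g_m$ is nonincreasing, and $\sum_{m\in\mathbb Z}a_m=1/\ln K$.

**Lemma 2.** For a Zipf source:

- (a) $\sum_mE_m(\alpha,\beta)\to0$ for fixed $0<\alpha\le\beta<\infty$;
- (b) $\sum_m|a_{m+1}-a_m|\to0$, $\sup_ma_m\to0$, and $p(1)\to0$;
- (c) $\sum_{m<M}a_m\to0$ for every fixed $M$.

*Proof:* See Appendix B. ∎

### A. Proof of the Direct Part of Theorem 3

It suffices to treat $\delta\le\delta_K$.

**[Definitions of notation]**

Put $z=1/(K^{1-\delta}-1)$. Then
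$$
\frac1{K-1}\le z\le\frac1{\ln K}\le\frac K{K-1}\le z+1\le zK. \tag{3}
$$
For $m\ge0$, define the disjoint sets of ranks
$$
I_m=\{i:zK^m\le i<(z+1)K^m\},\qquad J_m=\{i:(z+1)K^m\le i<zK^{m+1}\}.
$$
Note that $|I_m|=K^m$. We write $x_m\approx y_m$ if $\sum_{m\ge1}|x_m-y_m|\to0$.

Replacing a sum of $p(i)$, or of $(p(i)-b)^+$ with $b\ge0$, over $I_m$ or $J_m$ by the corresponding integral changes it by at most $2p(zK^m)$. These errors have a vanishing sum, because $p(zK^m)\le\min\{p(1),1/(zK^m)\}$ and $p(1)\to0$. Lemma 2(a) therefore gives
$$
\mathbb P[I_m]\approx(1-\delta)a_m\ln K,\qquad\mathbb P[J_m]\approx\delta a_m\ln K. \tag{4}
$$

**[Construction of the mapping]**

Fix an integer $k\ge1$.

1. For each $m\ge0$, map $I_m$ bijectively onto $\mathcal U^m$ in lexicographic order.
2. For each $m\ge1$, take the ranks in $J_{m+k}$ one at a time. Map each to a string of length $m$ whose accumulated probability is currently smallest.
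3. Map all remaining ranks to $\Lambda$.

If $\delta=0$, the sets $J_m$ are empty and this mapping is $\varphi_n^*$.

**[Evaluation of the error probability]**

Decode each string to its rank from step 1. By (4) and Lemma 2(c), $P_{\rm e}(\varphi_n)\le\delta+o(1)$.

**[Evaluation of the average variational distance]**

Length zero contributes nothing. For $m\ge1$, (4) and Lemma 2(b) give
$$
w_m=\mathbb P[I_m]+\mathbb P[J_{m+k}]\approx a_m\ln K .
$$
A string chosen in step 2 has probability at most $w_m/K^m$ at that moment, and it receives at most $p(K^{m+k})$. Hence the string $u$ assigned to $i\in I_m$ satisfies
$$
\Bigl(W(u)-\frac{w_m}{K^m}\Bigr)^+\le\Bigl(p(i)-\frac{w_m}{K^m}\Bigr)^++p(K^{m+k}).
$$
By (1), the last term contributes at most $2K^{-k}$ over all strings. For the first term, Lemma 2(a), (2), and (3) yield
$$
\sum_{i\in I_m}\Bigl(p(i)-\frac{w_m}{K^m}\Bigr)^+\approx a_m\int_z^{z+1}\Bigl(\frac1s-\ln K\Bigr)^+ds=a_m(\ln K)F_K(\delta).
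$$
Thus $\bar d(\varphi_n)\le F_K(\delta)+2K^{-k}+o(1)$ for every fixed $k$. Letting $k=k_n=O(\log n)$ tend to infinity sufficiently slowly gives $\limsup_n\bar d(\varphi_n)\le F_K(\delta)$.

**[Evaluation of the mean length]**

By (3), a rank in $I_m\cup J_m$ has $l^*\in\{m,m+1\}$, and a rank below $z$ has $l^*=0$. Every output length therefore lies between $l^*-k_n-1$ and $l^*$. The mean length is $H(X^n)+O(\log n)$. ∎

### B. Proof of the Converse Part of Theorem 3

Fix $\theta,\nu\in(0,1)$ and define
$$
G_m=\sup_{t\ge\theta}\Bigl\{\nu\int_t^{t+1-\theta}g_m(s)\,ds-(1-\nu)\int_{t-\theta}^tg_m(s)\,ds\Bigr\}.
$$

**[A bound for every blocklength]**

Let $\varphi_n$ be any mapping, with output distribution $W$. Let $Q(u)=w_mK^{-m}$, $u\in\mathcal U^m$, be any variable-length uniform distribution. We claim that
$$
d(W,Q)\ge\nu\bigl(1-P_{\rm e}(\varphi_n)\bigr)-\theta-\sum_{m\ge0}G_m. \tag{5}
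$$

Fix an optimal decoder and a length $m$, and put $N=K^m$. The correctly decoded ranks with output length $m$ have distinct outputs, so there are at most $N$ of them. Add dummy ranks to obtain exactly $N$, and let $C$ be the union of their intervals $(i-1,i]$.

Choose $r\ge\theta N$ such that $C\cap(0,r]$ has measure $\theta N$. Since $p$ is nonincreasing,
$$
A_m:=\int_{C\cap(0,r]}p\ \ge\int_{r-\theta N}^rp,\qquad A'_m:=\int_{C\cap(r,\infty)}p\ \le\int_r^{r+(1-\theta)N}p .
$$
Hence $\nu A_m'-(1-\nu)A_m\le G_m$. Each string has at least the probability of the rank correctly decoded from it. Therefore
$$
\sum_{u\in\mathcal U^m}(W(u)-Q(u))^+\ge\int_C\Bigl(p-\frac{w_m}N\Bigr)^+\ge A_m-\theta w_m\ge\nu(A_m+A'_m)-G_m-\theta w_m .
$$
Summing over $m$ proves (5), because $\sum_m(A_m+A'_m)=1-P_{\rm e}(\varphi_n)$.

**[Evaluation of $G_m$]**

Let $D=\nu\log\frac\nu\theta+(1-\nu)\log\frac{1-\nu}{1-\theta}\ge0$. For every $x>0$, concavity of the logarithm gives
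$$
\nu\ln\frac{x+1}{x+\theta}+(1-\nu)\ln\frac x{x+\theta}-D\ln K\le\ln\frac{\theta(x+1)+(1-\theta)x}{x+\theta}=0. \tag{6}
$$
Fix $\gamma\in(0,\theta)$, and put $T=\theta/\gamma$ and $E_m=E_m(\gamma,T+1)$.

Suppose first that $t\le T$. Shifting the second integral in $G_m$ to the right by $\gamma$ does not increase that integral. So the expression in braces is at most
$$
a_m\Bigl(\nu\ln\frac{t+1-\theta}t+(1-\nu)\ln\frac{t-\theta+\gamma}{t+\gamma}\Bigr)+E_m\le a_m\Bigl(D\ln K+\frac\gamma\theta\Bigr)+E_m .
$$
Here we used (6) with $x=t-\theta+\gamma$, together with $\ln(1+\gamma/t)\le\gamma/\theta$.

If $t>T$, the expression is at most $\int_T^{T+1}g_m\le a_m\gamma/\theta+E_m$, so the same bound holds. Sum over $m$, apply Lemma 2(a), and let $\gamma\downarrow0$. We obtain
$$
\limsup_{n\to\infty}\sum_{m\ge0}G_m\le D. \tag{7}
$$

**[Choice of the parameters]**

Suppose that $\limsup_nP_{\rm e}(\varphi_n)\le\delta$. Take $\nu=\theta K^{1-\delta}/(1-\theta+\theta K^{1-\delta})$. Then (5) and (7) give
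$$
\liminf_{n\to\infty}d(W,Q)\ge\nu(1-\delta)-D-\theta=\log(1-\theta+\theta K^{1-\delta})-\theta .
$$
The supremum over $\theta\in(0,1)$ is $F_K(\delta)$. The choice $w_m=W(\mathcal U^m)$ gives $d(W,Q)=\bar d(\varphi_n)$. ∎

### C. Proof of Theorem 4

We arrange that a string and its complement carry probabilities whose sum nearly depends only on their length. Couplings with a constant sum are studied under the name of complete mixability [13]. Here all lengths must also share a single list of ranks, which leads to a functional equation.

**[Construction of a density]**

Put $\kappa=1/(2\ln2)$. On the continuous functions on $[\frac12,1]$, define
$$
(\mathcal T\rho)(y)=\frac\kappa{y^2}-\sum_{j\ge1}4^{-j}\rho(1-2^{-j}y).
$$
This is a contraction with constant $1/3$ in the supremum norm. It maps nonincreasing functions to strictly decreasing functions. Its fixed point $\rho$ is therefore strictly decreasing.

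The fixed-point equation at $y=\frac12$ says that $\sum_{j\ge1}4^{-j}\rho(1-2^{-j})=\kappa$. The equation at $y=1$ then gives $\rho(1)=0$. Thus $\rho>0$ on $[\frac12,1)$.

Extend $\rho$ to $[0,1]$ by $\rho(y)=\rho(1-y)$, and set it to zero elsewhere. The fixed-point equation becomes
$$
\sum_{m\in\mathbb Z}(2^my)^2\rho(2^my)=\kappa\qquad(y>0), \tag{8}
$$
first for $y\in(\frac12,1]$, and then for all $y$ by invariance under doubling.

Integrating (8) against $dy/y$ over $[\frac12,1]$ gives $\int_0^1y\rho(y)\,dy=\frac12$. By symmetry, $\int_0^1\rho=1$. Let $\Phi$ be the distribution function of $\rho$.

**[Construction of the mapping]**

If $u$ is the $t$-th string of length $m$ in lexicographic order, put
$$
y(u)=\Phi^{-1}\Bigl(\frac{t-1/2}{2^m}\Bigr),\qquad\tau(u)=\frac{\kappa2^m}{y(u)} .
$$
The complement $\bar u$ has index $2^m+1-t$, so
$$
y(u)+y(\bar u)=1. \tag{9}
$$
List all strings in order of nondecreasing $\tau$, which is possible since $\tau(u)>\kappa2^{l(u)}$. Let $\sigma(i)$ be the $i$-th string, and let $i(u)$ be the position of $u$. For each value of $B$ the mapping is injective, so $P_{\rm e}=0$.

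Differentiating each term with respect to $r$ and using (8) and monotone convergence, we have
$$
\sum_{m\in\mathbb Z}2^m\Bigl(1-\Phi\Bigl(\frac{\kappa2^m}r\Bigr)\Bigr)=\int_0^r\frac1\kappa\sum_{m\in\mathbb Z}\Bigl(\frac{\kappa2^m}x\Bigr)^2\rho\Bigl(\frac{\kappa2^m}x\Bigr)dx=r .
$$
For $m\ge0$, the $m$-th term on the left is within $1$ of the number of strings of length $m$ with $\tau(u)\le r$. Both are zero if $\kappa2^m\ge r$. The terms with $m<0$ sum to at most $1$. Hence $r+O(\log r)$ strings have $\tau(u)\le r$, and
$$
i(u)/\tau(u)\to1\qquad\text{as }\tau(u)\to\infty. \tag{10}
$$
In particular, $2^{l(u)}=O(i(u))$, which proves the statement on lengths.

**[Evaluation of the average variational distance]**

For $l(u)=m$, put $R(u)=a_m/\tau(u)$. By (9),
$$
R(u)+R(\bar u)=\frac{a_m}{\kappa2^m},\qquad\sum_uR(u)=\ln2\sum_{m\ge0}a_m. \tag{11}
$$
The last sum is at most $1$ and tends to $1$. We show that
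$$
\sum_u\bigl(R(u)-p(i(u))\bigr)^+\to0. \tag{12}
$$

Fix $\gamma\in(0,1)$. By (10), there is an $M$ such that $i(u)\le(1+\gamma)\tau(u)$ whenever $l(u)\ge M$. Shorter strings contribute $o(1)$ to (12), by Lemma 2(c). Strings with $y(u)<\gamma$ contribute at most $\gamma\sum_ma_m/\kappa\le2\gamma$.

For any other string, $s=\kappa/y(u)$ lies in $[\kappa,\kappa/\gamma]$. Monotonicity gives
$$
2^mp(i(u))\ge\frac1{\gamma s}\int_{(1+\gamma)s}^{(1+2\gamma)s}g_m\ge\frac{2^mR(u)}{1+2\gamma}-\frac{E_m(\kappa,3\kappa/\gamma)}{\gamma\kappa}.
$$
By Lemma 2(a), these strings contribute at most $2\gamma+o(1)$. Since $\gamma$ is arbitrary, (12) follows.

As $\sum_up(i(u))=1$, (11) and (12) imply $\sum_u|p(i(u))-R(u)|\to0$. The output distribution is $W(u)=\frac12[p(i(u))+p(i(\bar u))]$. By (11), it is within $o(1)$ in $\ell^1$ of a function of $l(u)$ alone. Averaging within each length does not increase $\ell^1$ distances, so $\bar d(\varphi_n)\to0$. ∎

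### D. Proof of Theorem 5

Under either hypothesis, the following holds.

(♠) *Distinct multisets of at most $S$ integer powers of $\lambda$ have distinct sums.*

This is immediate for transcendental $\lambda$. If $S<\lambda$, cancel the common terms. The largest remaining term then exceeds the whole sum on the other side.

Suppose, for a contradiction, that $\bar d+P_{\rm e}\to0$ along a subsequence. We restrict $n$ to that subsequence.

**[Definitions of notation]**

Let $\mu$ and $V>0$ be the mean and variance of $-\ln P_X(X)$. The probabilities of sequences have the form $\pi_j=\pi_0\lambda^{-j}$, $j\in\mathbb Z$, where $\pi_0$ depends on $n$. Let $N_j$ be the number of sequences of probability $\pi_j$. Put
$$
\zeta_j=\frac{-\ln\pi_j-n\mu}{\sqrt{nV}},\qquad\mathcal J=\{j:1\le\zeta_j\le2\},\qquad\omega=\log\lambda .
$$
The lattice local limit theorem [14, §49] states that, uniformly in $j$,
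$$
N_j\pi_j=\frac{\ln\lambda}{\sqrt{2\pi nV}}\bigl(e^{-\zeta_j^2/2}+o(1)\bigr).
$$
We have $|\mathcal J|=\Theta(\sqrt n)$. For suitable numbers $\alpha_n$, uniformly in $j\in\mathcal J$,
$$
N_j\pi_j=\Theta(n^{-1/2}),\qquad\log N_j=\alpha_n+j\omega-\frac{\zeta_j^2}{2\ln K}+o(1). \tag{13}
$$

**[Strings of equal length have nearly equal composition]**

Let $\mathcal C\subset\ell^1(\mathbb Z)$ consist of the vectors $(c_j\pi_j)_j$ with nonnegative integers $c_j$ and $\sum_jc_j\le S$. For each $\eta>0$, there is an $L$, independent of $n$, such that
$$
\|v-v'\|\le\eta(\|v\|+\|v'\|)+L\,\bigl|\|v\|-\|v'\|\bigr|\qquad(v,v'\in\mathcal C). \tag{14}
$$

To prove this for a nonzero pair, shift and rescale so that $\pi_j=\lambda^{-j}$ and the smallest index in the two supports is $0$. The pairs normalized in this way form a compact set. On its closed subset where $\|v-v'\|\ge\eta(\|v\|+\|v'\|)$, the continuous function $\bigl|\|v\|-\|v'\|\bigr|$ is positive by (♠). It is therefore bounded away from zero there. Since $\|v-v'\|\le2S$, (14) follows.

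Fix an optimal decoder. Let $c_j(u)$ be the number of seed values for which a sequence of probability $\pi_j$ is mapped to $u$ and decoded correctly. Then $v(u)=(c_j(u)\pi_j)_j$ belongs to $\mathcal C$, and
$$
\Bigl\|(SN_j\pi_j)_j-\sum_uv(u)\Bigr\|=SP_{\rm e},\qquad\sum_u\bigl|SW(u)-\|v(u)\|\bigr|=SP_{\rm e}.
$$
For each $m$, choose $u_m\in\mathcal U^m$ minimizing $\bigl|\|v(u)\|-Sw_m/K^m\bigr|$. Then
$$
\sum_m\sum_{u\in\mathcal U^m}\bigl|\|v(u)\|-\|v(u_m)\|\bigr|\le2S(P_{\rm e}+2\bar d)\to0 .
$$
Since $\eta$ in (14) is arbitrary, it follows that $\sum_m\sum_{u\in\mathcal U^m}\|v(u)-v(u_m)\|\to0$. Consequently,
$$
\sum_j\pi_j|SN_j-Y_j|\to0,\qquad\text{where }Y_j=\sum_{m\ge0}c_j(u_m)K^m. \tag{15}
$$

**[Most counts are close to short sums of powers of $K$]**

Fix $\eta\in(0,\frac16)$. By (13) and (15), all but $o(|\mathcal J|)$ indices $j\in\mathcal J$ satisfy $|SN_j-Y_j|\le\eta N_j$. For these indices, $Y_j$ has no term with $K^m>2SN_j$. Its terms with $K^m<\eta N_j$ sum to at most $2S\eta N_j$. Put
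$$
t_j=\sum_{m:\ \eta N_j\le K^m\le2SN_j}c_j(u_m).
$$
By (13), only $\omega|\mathcal J|+O(1)$ lengths occur in these sums as $j$ ranges over $\mathcal J$. Each length contributes at most $S$ in total. Hence, with $T=\lceil4S\omega\rceil$, the fraction of $j\in\mathcal J$ with $t_j>T$ is at most $\frac14+o(1)$.

Let $\Gamma\subset\mathbb R/\mathbb Z$ be the set of values $\log(x/S)$, where $x$ is a nonempty sum of at most $T$ integer powers of $K$. It is countable and does not depend on $\eta$. It is also compact, as one sees by scaling the largest term to $1$.

We have shown that $\log N_j$ is within $O(\eta)$ of $\Gamma$ for a fraction at least $\frac34-o(1)$ of $\mathcal J$. Since $\eta$ is arbitrary, every open set $\mathcal O\supset\Gamma$ satisfies
$$
\liminf_n\frac{|\{j\in\mathcal J:\log N_j\bmod1\in\mathcal O\}|}{|\mathcal J|}\ge\frac34. \tag{16}
$$

**[The contradiction]**

For an arc $I$, the upper limit of the fraction of $j\in\mathcal J$ with $\log N_j\bmod1\in I$ is at most $4|I|\ln K$. This follows from (13) in each of two cases.

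- Suppose that $\omega$ is irrational. On any fixed number of consecutive indices, $\zeta_j^2$ varies by $o(1)$. Equidistribution of $j\omega$ on long blocks bounds the upper limit by $|I|$.
- Suppose that $\omega$ is rational with denominator $q$. On each residue class modulo $q$, $j\omega$ is constant modulo $1$, and the $\zeta_j$ form an equally spaced grid in $[1,2]$ with vanishing mesh. On $[1,2]$, the function $\zeta^2/(2\ln K)$ has derivative at least $1/\ln K$ and a range shorter than $3$. The preimage of any translate of $I$ thus consists of at most four intervals, each of length at most $|I|\ln K$.

As $\Gamma$ is compact and countable, it can be covered by finitely many open arcs of total length less than $1/(8\ln K)$. Their union violates (16). ∎

## VI. Discussion

For Zipf sources, Theorem 3 shows that the duality between [1] and [4] cannot be realized with vanishing distance by mutually inverse mappings. The obstruction has the same size in both directions.

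To see this, let $U$ be a variable-length uniform random number, and let a resolvability mapping $\phi_n$ be injective on its support. Extend $\phi_n^{-1}$ to an injection $\varphi_n$ on $\mathcal X^n$. Then $d(P_{\phi_n(U)},P_{X^n})=d(P_U,P_{\varphi_n(X^n)})$. Since Sec. V-B allows any length distribution,
$$
\liminf_{n\to\infty}d(P_{\phi_n(U)},P_{X^n})\ge F_K(0).
$$
The inverse of $\varphi_n^*$ attains this value. One uses the length distribution of $\varphi_n^*$, with the probability of the last, possibly incomplete, length moved to length zero. That probability vanishes by (4) and Lemma 2(b).

The result also applies to the criterion of [2], which implies $\bar d\to0$. By (5) and (7), every generator meeting that criterion on a Zipf source has $\liminf_nP_{\rm e}\ge\delta_K$. This is tight. In Sec. V-A with $\delta=\delta_K$, redirect to $\Lambda$ all lengths whose conditional distance exceeds $\sqrt{\bar d}$. Their total probability is at most $\sqrt{\bar d}$.

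## VII. Upper Bounds for Arbitrary Sources

The following bounds need no Zipf assumption. Part (b) shows that any seed length tending to infinity is enough, so Theorem 5 does not extend to growing seed lengths.

**Theorem 6.** For every distribution on $\mathcal X^n$:

- (a) $\displaystyle\bar d(\varphi_n^*)\le\frac{\sqrt K-1}{\sqrt K+1}\Bigl(1+\frac{p_n(1)}{K-1}\Bigr)$;
- (b) for each $k\ge1$, some mapping with a seed of size $K^k$ has $P_{\rm e}=0$ and $\bar d\le K^{1-k}$.

*Proof:* (a) Put $z=1/(K-1)$. Suppose first that the rank is uniform on $\{1,\dots,N\}$, where $N=z(K^m-1)+xK^m$ and $0<x\le1$. Only length $m$ contributes, and
$$
\bar d=\frac{x(1-x)}{x+z}\Bigl(1+\frac zN\Bigr)\le(\sqrt{1+z}-\sqrt z)^2\Bigl(1+\frac zN\Bigr).
$$
Every nonincreasing distribution is a mixture of these uniform distributions, and the mixture mean of $1/N$ is $p(1)$. Since $\bar d$ is convex in $W$, (a) follows.

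(b) Add seed digits modulo $K$ to the first $\min\{k,m\}$ digits of each output of $\varphi_n^*$ of length $m$. Lengths $m\le k$ become exactly uniform. For $m>k$, each $W(u)$ is an average of $K^k$ values of $p$ at ranks spaced $K^{m-k}$ apart. By monotonicity and telescoping, two such averages differ by at most $K^{-k}p(K^{m-1})$. By (1), $\bar d\le\frac12\sum_mK^{m-k}p(K^{m-1})\le K^{1-k}$. ∎

## VIII. Conclusion

For Zipf sources, we have determined the smallest limiting average variational distance compatible with a given decoding error. For these sources and binary outputs, one shared bit reduces the distance to zero with no decoding error. For a coin with transcendental bias, no uniform seed of fixed size does so. We have not determined the exact trade-off for lattice sources, or the smallest sufficient seed for Zipf sources when $K\ge3$.

## Appendix A: Proof of Lemma 1

We adapt a standard coupling argument for random walks (cf. [15]). Let $Z_n=-\ln P_{X^n}(X^n)$, and let $M(y)$ be the number of sequences of probability at least $y$. Then
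$$
q_n(t):=e^{-t}M(e^{-t})=\mathbb E\bigl[e^{-(t-Z_n)}\mathbf 1\{Z_n\le t\}\bigr]
$$
is the density of $Z_n$ plus an independent exponential variable of mean one. Computing the area between two graphs by horizontal slices gives
$$
\Delta_n(h):=\int_0^\infty|e^hp(e^hr)-p(r)|\,dr=\int_0^\infty|e^{-h}M(e^{-h}y)-M(y)|\,dy=\int_{\mathbb R}|q_n(t+h)-q_n(t)|\,dt .
$$
Thus $\Delta_n$ is even and subadditive. Also $\Delta_n(h)\le2|h|$, since this holds for the exponential density. Hence $\{h:\Delta_n(h)\to0\}$ is a closed subgroup of $\mathbb R$. It suffices to show that it contains every nonzero generator $h$ of $\mathcal G$.

Let $h$ come from two paths of $L$ steps. Cut $X^n$ into consecutive $L$-step blocks that share endpoints, and mark the blocks equal to one of the two paths. The $L$-step chain is irreducible, so the number $N$ of marked blocks tends to infinity in probability.

Condition on the positions of the marked blocks and on all symbols outside their interiors. The marked blocks then choose independently between the two paths, with fixed positive probabilities. So $Z_n$ is a constant plus $h$ times a binomial variable with $N$ trials.

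By unimodality, the variational distance between this binomial distribution and its unit shift equals its largest atom, which is $O((1+N)^{-1/2})$. Therefore $d(P_{Z_n},P_{Z_n+h})\to0$, and $\Delta_n(h)\to0$. ∎

## Appendix B: Proof of Lemma 2

Put $f(t)=K^tp(K^t)$. Then $a_m=\int_0^1f(m+x)\,dx$ and $g_m(s)=f(m+\log s)/s$. By Definition 3, $\|f(\cdot+h)-f\|_1\to0$ for each $h$. This norm is at most $2/\ln K$.

Choose $A$ with $[\log\alpha,\log\beta]\subset[-A,A]$. Then
$$
\sum_mE_m(\alpha,\beta)\le\ln K\sum_m\int_0^1\!\int_{-A}^A|f(m+t)-f(m+x)|\,dt\,dx\le\ln K\int_{-A-1}^{A}\|f(\cdot+h)-f\|_1\,dh .
$$
Dominated convergence proves (a).

Since $a_m=0$ for large $m$,
$$
\sup_ma_m\le\sum_m|a_{m+1}-a_m|\le\|f(\cdot+1)-f\|_1\to0 .
$$
Together with $(1-1/K)p(1)=a_{-1}\ln K$, this proves (b). Finally, $\sum_{m<M}a_m\le K^Mp(1)/\ln K$, which proves (c). ∎
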